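# Deep Metric Learning: The Separation Analysis and the Effective Depth of Adaptive Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep metric learning (DML) method ADroDML embeds a sample by averaging a network over random deletions of its connections. It learns the retention rates by penalizing $\Omega=\prod_l\|W^l\|_F\sqrt{\rho^l}$. We ask how large $\Omega$ must be to keep $2^k$ classes apart, and whether learning the rates ever makes it smaller. For $L$ layers without dropout the answer is of order $k^{L/2}$, and the usual weight-scaling approximation of dropout gains nothing. For the true average we prove that the answer is $k^{\min(L,4)/2}$ up to logarithmic factors. Thus adaptive dropout gives every deep network an effective depth of exactly four. The lower bound holds for all widths, rates and datasets. The upper bound is attained by a network that computes an exact isometry through layers of logarithmic width. We also prove that adaptivity is necessary: in sufficiently deep networks, rates bounded away from zero cost polynomially more.

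## 1 Introduction

A learned metric is useful only if it keeps different classes apart, and in tasks such as identity verification the number of classes is very large. At the same time, the embedding network has to be regularized. Huai *et al.* [2019] derive a generalization bound for Siamese networks whose connections in layer $l$ are retained with probability $\rho^l$. Their method, ADroDML, adds the leading factor $\Omega$ of this bound to the contrastive loss and minimizes over both the weights and the rates.

It is not obvious that this objective ever has a reason to drop a connection. The embedding is defined as an expectation over masks, but in practice it is evaluated by replacing $W^l$ with $\rho^lW^l$. Under that approximation, passing from $(W^l,\rho^l)$ to $(\rho^lW^l,1)$ preserves the embedding and multiplies $\Omega$ by $\sqrt{\rho^l}$. Keeping every connection is then optimal. Any advantage of dropout at the optimum must therefore come from the difference between the expectation and its approximation.

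In this paper we measure that difference by the *separation cost*, the least value of $\Omega$ at which $2^k$ inputs can be placed at pairwise distance at least one. For fixed depth, and up to logarithmic factors, our results are as follows.

| Model | Separation cost |
|---|---|
| No dropout, or weight scaling | $k^{L/2}$ |
| Rates confined to $[1/2,1]$, with $L\ge45$ | between $k^{2+1/40}$ and $k^{5/2}$ |
| Learned rates (ADroDML) | $k^{\min(L,4)/2}$ |
| Learned rates, dropping whole units | $k^{\min(L,3)/2}$ |

A deterministic network must carry the identity of the class through every layer, and it pays at each one. A dropout network can store that identity in the *distribution* of a few activations. It then pays a polynomial factor only for the layers that write and read this distribution. As a consequence, on suitable data every near-minimizer of the ADroDML objective uses dropout, and its weight-scaled version fails to keep the classes apart.

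## 2 Preliminary

We use the network in Eq. (1) of [Huai *et al.*, 2019], with the ReLU activation $\sigma$:

$$F(x)=E_M\Big[(W^L\odot M^L)\,\sigma\big(\cdots\sigma((W^1\odot M^1)x)\big)\Big],\qquad \Omega=\prod_{l=1}^L\|W^l\|_F\sqrt{\rho^l}.$$

All mask entries are independent, and $M^l_{ij}\sim Bern(\rho^l)$. There are no separate hidden biases, but an input coordinate may be constant. Inputs lie in the Euclidean unit ball. By homogeneity, this accounts for the factor $\sqrt d$ that the original regularizer attaches to inputs in $[0,1]^d$.

For a sample with any number of classes, let $y_{ij}=1$ if $x_i,x_j$ share a class and $y_{ij}=-1$ otherwise. With constants absorbed into $\beta$, the ADroDML objective is

$$\frac{2}{n(n-1)}\sum_{i<j}\Big[1+y_{ij}\big(\|F(x_i)-F(x_j)\|^2-\gamma\big)\Big]_++\beta\,\Omega. \tag{1}$$

We say that $F$ *separates* a set if $\|F(x)-F(x')\|\ge1$ for all its distinct points. Let $\mathcal C_L(k)$ be the infimum of $\Omega$ over all $L$-layer networks that separate some $2^k$ inputs. The input dimension, the widths and the rates are unrestricted. We write $\mathcal C_L(k;\rho_0)$ when all rates must be at least $\rho_0$, so $\mathcal C_L(k;1)$ is the cost without dropout.

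For the lower bounds we normalize the layers:

$$A^l=\frac{W^l\odot M^l}{\sqrt{\rho^l}\,\|W^l\|_F},\qquad z^l(x)=A^lh^{l-1}(x),\qquad h^l=\sigma(z^l),\qquad h^0(x)=x.$$

Then $F=\Omega\,Ez^L$ and $E\|A^l\|_F^2=1$. Hence $\bar A^l=EA^l$ has Frobenius norm at most one, and $A^l$ does not increase the $L_1$ or $L_2$ norm of an independent random vector. We write $d_W$ for the 1-Wasserstein distance between laws. The letters $C,c$ denote positive absolute constants that may change between lines.

We split the inputs into fewer than $2^k$ cells on which $Ez^L$ varies little, meaning that the image of each cell has small diameter. We use two standard tools. These, and the other Gaussian inequalities below, can be found in [Vershynin, 2018].

- **(T1) Sudakov's inequality.** Let $g$ be a standard Gaussian vector and $t>0$. A set $T$ of Gaussian width $w=E\sup_{v\in T}\langle g,v\rangle$ splits into at most $e^{Ct}$ cells of diameter at most $w/\sqrt t$. If $T$ has diameter $\epsilon$ and $\|A\|_F\le1$, then $AT$ has width at most $\epsilon$. So $T$ splits into $e^{Ct}$ cells on which $Av$ varies by at most $\epsilon/\sqrt t$.
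- **(T2) Volume bound.** For $\epsilon\le1$, the unit ball of $\mathbb R^D$ splits into $(C/\epsilon)^D$ cells of diameter at most $\epsilon$.

## 3 Separation Analysis for Deep Metric Learning

We begin with the baseline, which follows from the classical multiplicativity of entropy numbers [Carl and Stephani, 1990].

**Theorem 1. (Separation Cost without Dropout)** *For $k\ge L\ge2$,*

$$(ck/L)^{L/2}\le\mathcal C_L(k;1)\le(Ck/L)^{L/2}.$$

*Proof.* Apply (T1) at each layer, using that $\sigma$ is 1-Lipschitz. The unit ball splits into $e^{CLt}$ cells on which $F$ varies by at most $2\Omega t^{-L/2}$. For $t=ck/L$, two of the $2^k$ inputs share a cell, which gives the lower bound.

For the upper bound let $m=\lceil k/L\rceil$. By a volume comparison, $[0,m^{-1/2}]^m$ contains $2^{Lm}$ points at pairwise distance at least $c2^{-L}$. Use $L$ identity layers on $\mathbb R^m$ and rescale the last one. □

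Our main result shows that dropout stops the growth of the exponent.

**Theorem 2. (Separation Cost with Adaptive Dropout)** *For $k,L\ge2$,*

$$\frac{c\,k^{\min(L,4)/2}}{\log^3k}\le\mathcal C_L(k)\le k^{\min(L,4)/2}\,(C\log k)^{L/2+2}.$$

*If the masks instead delete whole columns (that is, input and hidden units), the same bounds hold with $\min(L,3)$ in place of $\min(L,4)$.*

The proof treats the first two layers, the last two layers, and the construction in turn.

### 3.1 The First Two Layers

**Lemma 1.** *For every integer $t\ge4$, the unit ball splits into $\exp(Ct\log^2t)$ cells within which $d_W(z^2(x),z^2(x'))\le C/t$.*

*Proof.* **Step 1: A coupling.** Let $J=\{j:E\|A^1_{\cdot j}\|^2>1/t\}$, so that $|J|\le t$. Write

$$z^1_r(x)=\mu_r(x)+\xi_r(x)+\eta_r(x).$$

Here $\mu(x)=\bar A^1x$, while $\xi_r$ and $\eta_r$ are the sums of $(A^1_{rj}-\bar A^1_{rj})x_j$ over $j\in J$ and $j\notin J$, respectively. With $s_r(x)^2=\sum_{j\notin J}E(A^1_{rj})^2x_j^2$, we have

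$$E\eta_r(x)^2\le s_r(x)^2,\qquad \sum_rs_r(x)^2\le1/t. \tag{2}$$

Let $Q_r^x$ be the quantile function of $\eta_r(x)$. Replace $\eta_r(x)$ by $Q_r^x(U_r)$, where the $U_r$ are new independent uniform variables shared by all inputs. The first-layer neurons are independent, so this preserves the law of every $z^l(x)$. We work with this coupling.

**Step 2: Base cells.** By (T1) and (T2), we can form $\exp(Ct\log t)$ cells within which

$$\|x_J-x'_J\|\le t^{-2},\qquad \|\mu(x)-\mu(x')\|\le t^{-1/2}. \tag{3}$$

Together with (2), this gives $E\|z^1(x)-z^1(x')\|^2\le C/t$. Since $Ez^2=\bar A^2Eh^1$, another use of (T1) ensures

$$\|Ez^2(x)-Ez^2(x')\|\le C/t. \tag{4}$$

We call the resulting $\exp(Ct\log t)$ cells *base cells*.

**Step 3: Approximating a quantile function.** Take the intervals $[2^{-i-1},2^{-i}]$ for $1\le i\le\lceil\log_2t\rceil$, together with their reflections about $1/2$. Cut each into $n$ equal pieces. Let $\Pi_nQ$ be the average of $Q$ on each piece, and zero on the remaining set, which has measure at most $1/t$. The range of $\Pi_n$ has dimension at most $Cn\log t$. We claim that every nondecreasing $Q\in L_2(0,1)$ satisfies

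$$Q=\Pi_nQ+e+e',\qquad \|e\|_2^2\le C\|Q\|_2^2/n,\qquad \|e'\|_1\le\|Q\|_2/\sqrt t. \tag{5}$$

Take $e'$ to be $Q$ on the remaining set, and bound it by Cauchy–Schwarz. For one of the dyadic intervals $B$, let $2B\subset(0,1)$ be the concentric interval of twice its length. Monotonicity gives $|B|\sup_BQ^2\le2\int_{2B}Q^2$. The oscillations of $Q$ over the pieces of $B$ sum to at most $2\sup_B|Q|$. Therefore $\int_Be^2\le(8/n)\int_{2B}Q^2$. The intervals $2B$ have bounded overlap, which proves (5).

**Step 4: Refinement.** Let $b_r$ be column $r$ of $A^2$, and let $\nu_r^2=E\|b_r\|^2$. Put $R=\{r:\nu_r^2>1/t\}$ and $n_r=\lceil t\nu_r^2\rceil$. Then $\sum_{r\in R}n_r\le2t$. The vector

$$\big(\mu_r(x),\ \Pi_{n_r}Q_r^x\big)_{r\in R}$$

is thus bounded in a Euclidean space of dimension at most $Ct\log t$. Using (T2), split each base cell into $\exp(Ct\log^2t)$ cells on which it varies by at most $1/t$.

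Fix $x,x'$ in one cell and put $\Delta_r=h^1_r(x)-h^1_r(x')$. We bound $|\Delta_r|\le\alpha_r+\alpha'_r$ as follows.

- For $r\notin R$, take $\alpha_r=|\Delta_r|$ and $\alpha_r'=0$.
- For $r\in R$, expand $z_r^1(x)-z_r^1(x')$ using (5). Let $\alpha'_r$ collect the absolute values of the two $e'$ terms. Let $\alpha_r$ collect those of the two $e$ terms and of the differences in $\mu_r$, $\xi_r$ and $\Pi_{n_r}Q_r$.

We have $\nu_r^2\le1/t$ outside $R$ and $\nu_r^2/n_r\le1/t$ inside $R$. Hence (2), (3), (5) and Cauchy–Schwarz give

$$\sum_r\nu_r^2E\alpha_r^2\le C/t^2,\qquad \sum_r\nu_rE\alpha'_r\le C/t.$$

Now $z^2(x)-z^2(x')=\sum_rb_r\Delta_r$ has independent summands, and its mean is bounded by (4). Split $\Delta_r$ into its truncation to $[-\alpha_r,\alpha_r]$ and a remainder, and center both sums. We obtain

$$E\|z^2(x)-z^2(x')\|\le\frac Ct+\Big(\sum_r\nu_r^2E\alpha_r^2\Big)^{1/2}+2\sum_r\nu_rE\alpha_r'\le\frac Ct.\qquad\square$$

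### 3.2 The Last Two Layers

**Lemma 2.** *Let $1\le l\le L-2$ and $0<\epsilon\le1/2$. Suppose that $d_W(z^l(x),z^l(x'))\le\epsilon$ throughout a set of inputs. For every $t>0$, this set splits into $e^{Ct}$ cells on which $Ez^L$ varies by at most $C\epsilon\sqrt{\log(1/\epsilon)}/t$.*

*Proof.* Put $H_x=h^{L-2}(x)$ and fix $x_0$ in the set. Then $d_W(H_x,H_{x_0})\le\epsilon$ and $E\|H_x\|^2\le1$. Define the 1-Lipschitz map $\phi(h)=E\sigma(A^{L-1}h)$, and let $G(x)=E\phi(H_x)$. Since $Ez^L=\bar A^LG$, it suffices to show that the image of $G$ has Gaussian width at most $C\epsilon\sqrt{\log(1/\epsilon)}$. Two applications of (T1) then finish the proof.

For $i\ge0$, let $r_i=2^i\epsilon$ and

$$S_i(g,h_0)=r_i^{-1}\sup_{\|h-h_0\|\le r_i}\langle g,\phi(h)-\phi(h_0)\rangle.$$

Move the expectation over $A^{L-1}$ outside the supremum, and remove $\sigma$ by the Sudakov–Fernique inequality. This gives $E_gS_i\le E\|A^{L-1}\|_F\le1$. Since $S_i$ is 1-Lipschitz in $g$, Gaussian concentration gives $E_g[S_i-1-2\sqrt i]_+\le Ce^{-2i}$. Consequently, for every $h_0$,

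$$T(g,h_0)=\sum_{i\ge0}r_i\big[S_i(g,h_0)-1-2\sqrt i\big]_+\quad\text{satisfies}\quad E_gT(g,h_0)\le C\epsilon.$$

Couple $H_x$ and $H_{x_0}$ optimally, and let $i$ be the least index with $\|H_x-H_{x_0}\|\le r_i$. Then $Er_i\le3\epsilon$, $Er_i^2\le C$, and

$$\langle g,\phi(H_x)-\phi(H_{x_0})\rangle\le r_i(1+2\sqrt i)+T(g,H_{x_0}).$$

From $i=2\log_2(1/\epsilon)+\log_2(\epsilon r_i)$ we get $1+2\sqrt i\le C\sqrt{\log(1/\epsilon)}\,(1+\epsilon r_i)$. Averaging over the coupling yields

$$\langle g,G(x)-G(x_0)\rangle\le C\epsilon\sqrt{\log(1/\epsilon)}+E_{H_{x_0}}T(g,H_{x_0}).$$

The right side does not depend on $x$. Take the supremum over $x$ and average over $g$. □

### 3.3 An Isometry through Narrow Layers

**Lemma 3.** *Let $L\ge4$ and $d=2^m$ with $m\ge1$. There is a network with*

$$\Omega\le Cd^2(2m+1)^{(L+3)/2}$$

*such that $\|F(x)-F(x')\|=\|x-x'\|$ for all $x,x'\in[1/2,1]^d$. Its layers $2,\dots,L-2$ have width $2m+1$.*

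*Proof.* Index the input coordinates by $u\in\{0,1\}^m$. Take $W^1=I$ and $\rho^1=1/d$, and set all other rates to one. Layer 1 outputs $h_u=M_ux_u$. Layer 2 outputs $s$ and $\sigma(\pm\lambda_a)$ for $a=1,\dots,m$, where

$$s=\sum_uh_u,\qquad\lambda_a=\sum_u(2u_a-1)h_u.$$

Identity layers carry these values to layer $L-2$. The following quantities are linear in them:

$$q=ms-\sum_a|\lambda_a|,\qquad o_v=\sum_av_a\frac{s+\lambda_a}2=\sum_u\langle u,v\rangle h_u\quad(v\in\{0,1\}^m).$$

The last two layers compute, for each $v$,

$$\sum_{j=-1}^{m-1}\alpha_j\,\sigma\big(o_v-js-2(m+1)q\big), \tag{6}$$

with $\alpha_{-1}=1$, $\alpha_0=-3$ and $\alpha_j=4(-1)^{j+1}$ for $j\ge1$. These coefficients satisfy $\sum_j\alpha_j\sigma(i-j)=(-1)^i$ for $i=0,\dots,m$.

Let $N$ be the number of retained coordinates.

- If $N=0$, then (6) is zero.
- If only $u$ is retained, then $q=0$ and (6) equals $(-1)^{\langle u,v\rangle}x_u$.
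- If $N\ge2$, put $u^*_a=\mathbf 1\{\lambda_a\ge0\}$. Then $q=2\sum_uh_u\|u-u^*\|_1\ge N-1\ge s/2$. Since $o_v-js\le(m+1)s$, every term of (6) is zero.

Hence $F(x)=d^{-1}(1-1/d)^{d-1}Hx$, where $H_{vu}=(-1)^{\langle u,v\rangle}$ is the Hadamard matrix. As $H/\sqrt d$ is orthogonal, multiplying $W^L$ by at most $3\sqrt d$ makes $F$ an isometry.

Layers 1 and 2 contribute $1$ and $\sqrt{d(2m+1)}$ to $\Omega$. Each of the $L-4$ identity layers contributes $\sqrt{2m+1}$. Layer $L-1$ has $d(m+1)$ rows of norm at most $Cm^2$, and the rescaled last layer contributes at most $Cd\sqrt m$. Multiplying gives the bound. □

*Proof of Theorem 2.* **Upper bounds.** For $L\ge4$, take a power of two $d\in[8k,16k)$. A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the discrete cube. Greedy selection therefore gives $2^k$ points of $d^{-1/2}\{1/2,1\}^d$ at pairwise distance at least $1/4$. By homogeneity, four times the network of Lemma 3 separates them.

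For unit dropout and $L\ge3$, take the network of Lemma 3 with $L+1$ layers. Delete its first layer and drop the input units at retention rate $1/d$. The function is unchanged, and $\Omega$ falls by a factor $\sqrt d$. Theorem 1 covers the remaining small depths.

**Lower bounds.** Since $F$ is $\Omega$-Lipschitz, we have $\Omega\ge1/2$, so we may assume that $k$ is large. For $L\ge4$, apply Lemma 1 with $t=\lfloor ck/\log^2k\rfloor$, and then Lemma 2 with $t=ck$. For small $c$ this gives fewer than $2^k$ cells. On each, $F$ varies by at most $C\Omega k^{-2}\log^{5/2}k$, and this must be at least one.

For the remaining cases, write $E\|A^1v\|^2=\|\Gamma v\|^2$ with $\Gamma=(E[(A^1)^TA^1])^{1/2}$, so that $\|\Gamma\|_F=1$. By (T1), there are $2^{k/2}$ cells on which $z^1$ varies by at most $C/\sqrt k$ in $L_2$. If $L=2$, apply (T1) to $\bar A^2$. If $L\ge3$, apply Lemma 2 with $l=1$. Its proof uses only independence between layers, so it also holds for unit dropout. □

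**Observations.**

- With a large budget $\Omega$ and fixed $L\ge4$, the logarithm of the number of separable classes is about $\Omega^{2/L}$ without dropout, and about $\Omega^{1/2}$ with it.
- A deterministic network that is isometric on a $d$-dimensional cube needs $\Omega\ge d^{L/2}$, by the Jacobian inequality of [Jacot, 2023]. Lemma 3 shows that this inequality fails for the expected network by a factor of about $d^{(L-4)/2}$.
- The lower bound uses only independence of the entries and $E\|A^l\|_F^2=1$. No other independent weight noise, charged by its second moment, can reduce the effective depth below four.

## 4 The Necessity of Adaptive Dropout

Lemma 3 uses a retention rate that shrinks as the number of classes grows. We now show that rates bounded away from zero still cap the exponent, but at a strictly larger value.

**Theorem 3. (Separation Cost with Bounded Rates)** *Fix $\rho_0\in(0,1/2]$ and let $k\ge2$.*

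*(a) If $L\ge5$, then $\mathcal C_L(k;\rho_0)\le k^{5/2}(C\log k)^{L/2+2}$.*

*(b) If $L\ge45$, then $\mathcal C_L(k;\rho_0)\ge c\,k^{2+1/40}/\log^2k$, where $c>0$ depends only on $\rho_0$.*

### 4.1 The Upper Bound

*Proof of Theorem 3(a).* Let $d=2^m$ and take inputs $(x,1)$ with $x\in[0,1]^d$. Set $\rho^1=1/2$ and all other rates to one. Layer 1 outputs $h_u=M_ux_u$. From the constant input it also outputs independent fair bits $\omega_0$ and $\omega=(\omega_1,\dots,\omega_m)$.

Let $\alpha_0=1$, $\alpha_j=2(-1)^j$ for $1\le j\le m$, and $\alpha_{m+1}=(-1)^{m+1}$. For $y\in[0,1]$ and $i\in\{0,\dots,m\}$,

$$\sum_{j=0}^{m+1}\alpha_j\big[\sigma(y+i-j\omega_0)-\sigma(i-j\omega_0)\big]=\omega_0(-1)^iy. \tag{7}$$

Indeed, the bracket is $y\mathbf 1\{j\le i\}$ when $\omega_0=1$, and it is $y$ when $\omega_0=0$.

Using (7), layers 2 and 3 compute $\sigma(\pm\psi)$, where

$$\psi=\omega_0\sum_u(-1)^{\langle u,\omega\rangle}h_u\in[-d,d].$$

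Each of these two layers also passes on the bits, multiplied by $\sqrt d$. Identity layers then carry the $m+3$ values $\sigma(\pm\psi),d\omega_0,d\omega$. The last two layers apply $d$ times (7) with $y=\sigma(\pm\psi)/d$, and output $\omega_0(-1)^{\langle v,\omega\rangle}\psi$ in coordinate $v$. Orthogonality of the characters gives $F(x,1)=x/4$.

Layers $1,2,3,L-1,L$ have norms at most $C\sqrt d$ times $1,m^{3/2},m^{1/2},m^{3/2},m^{1/2}$, respectively. Thus $\Omega\le Cd^{5/2}(m+3)^{(L+3)/2}$. Choose the inputs as in Theorem 2, append the constant coordinate and rescale. □

### 4.2 The Lower Bound

In this subsection all rates are at least $\rho_0$, and constants may depend on $\rho_0$. Every entry of $A^l$ is now bounded by $C$ times its $L_2$ norm. We keep the coupling and the base cells from Lemma 1.

**Lemma 4.** *Let $\kappa_r\ge0$ and $\sum_r\kappa_r^2\le1$. Any subset of a base cell splits into $\exp(Ct\log t)$ cells within which the numbers $a_r=\kappa_r\|z^1_r(x)-z^1_r(x')\|_{L_3}$ satisfy*

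$$\sum_ra_r^2\le Ct^{-2},\qquad\sum_ra_r^3\le Ct^{-7/2}.$$

*Proof.* It suffices to obtain $\sum_ra_r\le Ct^{-1/2}$ and $\max_ra_r\le Ct^{-3/2}$. Fix $x_*$ in the base cell and put

$$\zeta_r^x=\mu_r(x)-\mu_r(x_*)+Q_r^x,\qquad \ell_r(x)=|\mu_r(x)-\mu_r(x_*)|+s_r(x).$$

Then $z^1_r(x)-z^1_r(x')=\xi_r(x-x')+(\zeta_r^x-\zeta_r^{x'})(U_r)$. By Hoeffding's inequality, $\zeta_r^x(U_r)$ has subgaussian norm at most $C\ell_r(x)$, and $\sum_r\|\xi_r(x-x')\|_{L_3}^2\le Ct^{-4}$. Also $\|\ell(x)\|\le2t^{-1/2}$ by (2) and (3). Cauchy–Schwarz gives the bound on $\sum_ra_r$.

Put $n_r(x)=\lfloor t^{3/2}\kappa_r\ell_r(x)\rfloor$. These integers sum to at most $2t$. They vanish unless $\kappa_r\ge1/(2t)$, which holds for at most $4t^2$ indices. So the vector $(n_r)$ takes at most $(4t^2+1)^{2t}$ values, and we split according to its value.

If $n_r=0$, then $\|\kappa_r\zeta_r^x\|_3\le Ct^{-3/2}$ already. Otherwise, truncate the nondecreasing function $\kappa_r\zeta_r^x$ at $\pm Cn_rt^{-3/2}\log t$. By the subgaussian bound, this changes it by at most $t^{-3/2}$ in $L_3$. Monotone functions bounded by $B$ have an $\epsilon$-cover in $L_3(0,1)$ of size $\exp(CB/\epsilon)$ [van der Vaart and Wellner, 1996, Theorem 2.7.5]. Hence $\exp(Cn_r\log t)$ cells determine $\kappa_r\zeta_r^x$ to within $Ct^{-3/2}$. Multiply these counts over $r$. □

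*Proof of Theorem 3(b).* Let $t$ be large, and put

$$p=\lceil t^{1/20}\rceil,\qquad \tau=\frac1{tp},\qquad \delta=\frac1{t\sqrt p}.$$

We show that at least half of any finite set of inputs can be split into $\exp(Ct\log t)$ cells within which

$$d_W(z^{43}(x),z^{43}(x'))\le C\delta. \tag{8}$$

Given this, take $t=\lfloor ck/\log k\rfloor$ and apply Lemma 2 with parameter $ck$. There are fewer than $2^{k-1}$ cells, so $1\le C\Omega\,t^{-41/40}\sqrt{\log t}/k$. This proves the theorem.

**Step 1: Sampling neurons.** Apply Lemma 4 with $\kappa_r=\nu_r$. Together with (4), it gives $\|z^l(x)-z^l(x')\|_{L_2}\le C/t$ within each cell, for all $l\ge2$.

For each $2\le l\le42$, draw $p$ independent indices $i_1,\dots,i_p$ from the distribution $\pi_i=E\|A^{l+1}_{\cdot i}\|^2$. Define $P_lv=(v_{i_a}/\sqrt{p\pi_{i_a}})_{a\le p}$, and let $B_l$ have columns $A^{l+1}_{\cdot i_a}/\sqrt{p\pi_{i_a}}$. Then $P_l$ commutes with $\sigma$, and $\|B_l\|_F\le C$. Given the masks, $B_lP_lv$ is an average of $p$ independent unbiased estimates of $A^{l+1}v$. For $v$ independent of $A^{l+1}$ and of these indices,

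$$E\|P_lv\|^2\le E\|v\|^2,\qquad E\|(B_lP_l-A^{l+1})v\|^2\le E\|v\|^2/p. \tag{9}$$

Choose a reference point $x_1$ in each cell. By (9) and Markov's inequality, we can *fix* the indices for $l=2$ so that $E\|P_2A^2\|_F^2\le4$, and so that at least half of the points $x$ of the cell satisfy

$$\|(B_2P_2-A^3)(h^2(x)-h^2(x_1))\|_{L_2}\le C\delta. \tag{10}$$

Discard the other points. The indices for $l\ge3$ remain random.

Apply Lemma 4 again, with $\kappa_r=\frac12\|P_2b_r\|_{L_2}$, noting that $\|P_2b_r\|\le C\kappa_r$ almost surely. By (T2), also make $EP_2z^2(x)\in\mathbb R^p$ vary by at most $1/t$. Fix a resulting cell and a point $x_0$ in it, and write

$$y^x=P_2\big(z^2(x)-z^2(x_0)\big)=\sum_ry_r^x,\qquad y_r^x=P_2b_r\big(h^1_r(x)-h^1_r(x_0)\big).$$

The families $(y_r^x)_x$ are independent across $r$, and

$$E\|y^x\|^2\le Ct^{-2},\qquad\sum_rE\|y_r^x\|^3\le Ct^{-7/2}. \tag{11}$$

**Step 2: A reduced network.** Let $\tilde y^x=y^x+\tau N^x$ and $w^l=P_lz^l(x_0)+\tau N_l$, where all the $N$'s are independent standard Gaussian vectors in $\mathbb R^p$. Define

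$$S^3=B_2[\sigma(w^2+\tilde y^x)-\sigma(w^2)],\qquad S^{l+1}=B_l[\sigma(w^l+P_lS^l)-\sigma(w^l)]\quad(3\le l\le42).$$

We claim that

$$\|S^l-(z^l(x)-z^l(x_0))\|_{L_2}\le C\delta,\qquad\text{and hence}\qquad\|S^l\|_{L_2}\le C/t. \tag{12}$$

At each step, removing the newly added Gaussian noise costs at most $C\tau\sqrt p=C\delta$. For $l=3$, the claim then follows from (10) at $x$ and at $x_0$. For the induction, the noiseless step is $B_lP_lv$ with $v=\sigma(z^l(x_0)+S^l)-\sigma(z^l(x_0))$. By (9), replacing it with $A^{l+1}v$ costs $C\delta$. By the induction hypothesis, $v$ is within $C\delta$ of $h^l(x)-h^l(x_0)$. This proves (12).

Let $\Xi$ consist of $A^3,\dots,A^{43}$ and the random indices. Given $\Xi$, the vector $z^{43}(x_0)$ is the image of the bounded vector $h^2(x_0)$ under 41 fixed layers of bounded Frobenius norm. The partition in the proof of Theorem 1, with parameter $p$, gives an approximation $\theta$ of it. Given $\Xi$, it takes at most $e^{Cp}$ values, and its error is at most $Cp^{-41/2}\le C\delta$.

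Put $\Theta=(\Xi,\theta,w^2,\dots,w^{42})$. Then $S^{43}=\Psi(\Theta,\tilde y^x)$ for a function $\Psi$ that does not depend on $x$, and

$$\|z^{43}(x)-\theta-\Psi(\Theta,\tilde y^x)\|_{L_2}\le C\delta,\qquad\|\Psi(\Theta,\tilde y^x)\|_{L_2}\le C/t. \tag{13}$$

**Step 3: Conditioning on a few inputs.** The family $Y=(\tilde y^x)_x$ is independent of $\Xi$. The vector $w=(w^l)_l$ is the output of a Gaussian channel of dimension $41p$ whose input has bounded second moment. The mutual information therefore satisfies

$$I(\Theta;Y)\le H(\theta\mid\Xi)+I(w;Y\mid\Xi)\le Cp+Cp\log(1+C/\tau^2)\le Cp\log t.$$

Start with an empty set $\Lambda$ of inputs, and write $Y_\Lambda=(\tilde y^x)_{x\in\Lambda}$. While some $x$ has $I(\Theta;\tilde y^x\mid Y_\Lambda)>p^{-2}$, add it to $\Lambda$. By the chain rule, this stops with $|\Lambda|\le Cp^3\log t$. Put each point of $\Lambda$ in its own cell.

For $x\notin\Lambda$, consider the law of $(\Theta,Y_\Lambda,\tilde y^x)$. By Pinsker's inequality, it changes by at most $1/p$ in total variation if we redraw $\Theta$ from its conditional law given $Y_\Lambda$. This redrawing rule does not depend on $x$. Thus, for $x,x'\notin\Lambda$,

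$$d_{TV}\big((\Theta,\tilde y^x),(\Theta,\tilde y^{x'})\big)\le\frac2p+d_{TV}\big((Y_\Lambda,\tilde y^x),(Y_\Lambda,\tilde y^{x'})\big). \tag{14}$$

**Step 4: Gaussian approximation.** We have $(Y_\Lambda,\tilde y^x)=\sum_rX_r+\tau N$, where the $X_r$ are independent and $N$ is standard Gaussian. By (11),

$$\sum_rE\|X_r\|^3\le C(|\Lambda|+1)^{3/2}t^{-7/2}.$$

For any Borel set $K$, the function $v\mapsto\Pr(v+\tau N\in K)$ has third directional derivatives at most $C\tau^{-3}$, in every dimension. Following Lindeberg, replace the $X_r$ one at a time by Gaussian vectors with the same means and covariances. By Taylor's theorem, the total variation error is at most

$$C\tau^{-3}\sum_rE\|X_r\|^3\le Cp^{15/2}t^{-1/2}\log^{3/2}t\le C/p.$$

The resulting Gaussian law has dimension at most $Cp^4\log t\le Ct^{1/4}$. Its mean $\mathbf m$ and covariance $\Sigma$ have bounded entries, and $\Sigma\succeq\tau^2I$. Split the cell so that all these entries vary by at most $t^{-4}$. This takes at most $\exp(C\sqrt t\log t)$ cells. By the Gaussian relative entropy formula and Pinsker's inequality, two such laws in one cell are within total variation

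$$C\big(\|\mathbf m-\mathbf m'\|/\tau+\|\Sigma-\Sigma'\|_F/\tau^2\big)\le C/p.$$

So the left side of (14) is at most $C/p$.

Finally, let $f$ be 1-Lipschitz. By (13), $f(\theta+\Psi)-f(\theta)$ has $L_2$ norm at most $C/t$ under both laws on the left of (14). By Cauchy–Schwarz, its two expectations differ by at most $Ct^{-1}p^{-1/2}=C\delta$. The term $Ef(\theta)$ is common to both. Now (13) and Kantorovich duality give (8). □

### 4.3 What the Objective Selects

**Corollary 1.** *Fix $L\ge5$ and $\gamma>0$. For all large $k$ there are an architecture and a sample of $n=2^k$ points with distinct labels such that the following holds. For $0<\beta\le n^{-3}$, every solution whose objective (1) is within twice the infimum has these properties.*

1. *It separates the sample, and some retention rate is less than one.*
2. *If $L\ge45$, its smallest retention rate tends to zero as $k\to\infty$.*
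3. *Its weight-scaled network places all but $\sqrt n$ of the samples within distance $o(1)$ of a sample of another class.*

*Proof.* Use the architecture and inputs from the upper bound of Theorem 2. After rescaling, that network has zero loss. Every solution under consideration therefore has $\Omega\le k^{2+o(1)}$, and loss at most $n^2\beta k^{2+o(1)}\le\gamma$ on each pair. So it separates the sample. Theorems 1 and 3(b) give the first two claims.

The weight-scaled network has norm product $\prod_l\rho^l\|W^l\|_F\le\Omega$. By the proof of Theorem 1, the inputs split into $\sqrt n$ cells on which it varies by at most $k^{2-L/2+o(1)}=o(1)$. At most $\sqrt n$ samples are alone in their cells. □

## 5 Related Work

The closest work falls into three groups.

(1) **Capacity control by dropout.** Generalization bounds that depend on the retention rates appear in [Wan *et al.*, 2013; Gao and Zhou, 2016; Arora *et al.*, 2021]. Such bounds are used to learn the rates in [Zhai and Wang, 2018; Huai *et al.*, 2019]. These works bound the generalization error at a given penalty. They do not determine what the network can separate at that penalty.

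(2) **Low-rank bias of depth.** Jacot [2023] bounds a Schatten quasi-norm of the Jacobian by the weight norms of a deterministic network, and relates the cost of depth to bottleneck dimension. The effect of this bias on multi-class features is studied in [Súkeník *et al.*, 2024; Garrod *et al.*, 2026]. Theorem 1 is an elementary statement in the same spirit. To our knowledge, Theorems 2 and 3 are the first results on how this cost changes when the output is averaged over masks.

(3) **Expressivity of dropout networks.** Manita *et al.* [2022] match deterministic networks in expectation, and Yao [2026] gives approximation rates. Neither constrains the weight norms. Helmbold and Long [2017] show that dropout and weight decay have different inductive biases. Their use of negative weights to suppress extra surviving inputs is related to the term $q$ in (6).

Several of our devices are borrowed. Sending a short random Hadamard-coded message is familiar from communication-limited estimation [Acharya *et al.*, 2019]. The sampling in (9) is Maurey's method, which Bartlett *et al.* [2017] apply to networks. The greedy conditioning follows [Raghavendra and Tan, 2012]. Covering sums of independent variables through their moments is in the spirit of [Daskalakis and Papadimitriou, 2015].

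## 6 Conclusions

We determined, up to logarithmic factors, the penalty that ADroDML must pay to keep $2^k$ classes apart. Its exponent is that of a deterministic network of depth $\min(L,4)$. The gain comes entirely from averaging over masks and disappears under weight scaling. In sufficiently deep networks, attaining it requires a retention rate that tends to zero.

Our lower bounds hold for every dataset. The upper bounds concern specific inputs and weights, and we do not show that training finds these weights. For rates bounded away from zero we have not found the exact exponent, which lies in $[2+1/40,\,5/2]$ when $L\ge45$. The constants $1/40$ and $45$ have not been optimized.

## References

[Acharya *et al.*, 2019] J. Acharya, Z. Sun, and H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. In *Proceedings of AISTATS*, 2019.

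[Arora *et al.*, 2021] R. Arora, P. Bartlett, P. Mianjy, and N. Srebro. Dropout: Explicit forms and capacity control. In *Proceedings of ICML*, 2021.

[Bartlett *et al.*, 2017] P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. In *Proceedings of NeurIPS*, 2017.

[Carl and Stephani, 1990] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

[Daskalakis and Papadimitriou, 2015] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162, 2015.

[Gao and Zhou, 2016] W. Gao and Z.-H. Zhou. Dropout Rademacher complexity of deep neural networks. *Science China Information Sciences*, 59, 2016.

[Garrod *et al.*, 2026] C. Garrod, J. P. Keating, and C. Thrampoulidis. The implicit bias of depth: From neural collapse to softmax codes. *arXiv:2605.23087*, 2026.

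[Helmbold and Long, 2017] D. Helmbold and P. Long. Surprising properties of dropout in deep networks. In *Proceedings of COLT*, 2017.

[Huai *et al.*, 2019] M. Huai, H. Xue, C. Miao, L. Yao, L. Su, C. Chen, and A. Zhang. Deep metric learning: The generalization analysis and an adaptive algorithm. In *Proceedings of IJCAI*, 2019.

[Jacot, 2023] A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. In *Proceedings of ICLR*, 2023.

[Manita *et al.*, 2022] O. Manita, M. Peletier, J. Portegies, J. Sanders, and A. Senen-Cerda. Universal approximation in dropout neural networks. *Journal of Machine Learning Research*, 23, 2022.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[Súkeník *et al.*, 2024] P. Súkeník, M. Mondelli, and C. Lampert. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? *arXiv:2405.14468*, 2024.

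[van der Vaart and Wellner, 1996] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wan *et al.*, 2013] L. Wan, M. Zeiler, S. Zhang, Y. LeCun, and R. Fergus. Regularization of neural networks using DropConnect. In *Proceedings of ICML*, 2013.

[Yao, 2026] J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. *arXiv:2610.02253*, 2026.

[Zhai and Wang, 2018] K. Zhai and H. Wang. Adaptive dropout with Rademacher complexity regularization. In *Proceedings of ICLR*, 2018.
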